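\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ld}{L_{\mathrm d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the complexity certificates\\ for inexact dual first order methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the last iterate complexity theorem of Necoara, Patrascu and Nedi\'c for the inexact dual gradient and fast gradient methods. The dual function is never differentiated. The progress of a dual step and the quality of the recovered primal point both follow from one inequality, which is the definition of strong convexity written for the Lagrangian. The argument keeps the original outer complexity constants, needs no compactness, and also gives the estimates for the primal average. Finally, an example shows that the original iteration count has to be read as an upper bound on the stopping time: at that exact index the required accuracy may already be lost.
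\end{abstract}

\section{Introduction}

In embedded model predictive control, a constrained convex problem has to be solved within a number of operations known in advance. A common approach is to dualize the difficult constraints, minimize the Lagrangian approximately, and update the multipliers by a gradient or fast gradient step. For a strongly convex objective, Necoara, Patrascu and Nedi\'c \cite[Theorem~2]{NPN} certified the primal last iterate of these two schemes. They showed that accuracy $\epsilon$ costs $\mathcal O(\epsilon^{-2}\log\frac1\epsilon)$ and $\mathcal O(\epsilon^{-1}\log\frac1\epsilon)$ projections, respectively. Last iterate estimates with exact inner solutions can be found in \cite{BNOT,LJ,NP}, and estimates for averaged iterates in \cite{NN,YN}.

The proof in \cite{NPN} has several layers. Danskin's theorem gives the dual gradient, and the inner optimality conditions show that it is Lipschitz continuous. The resulting descent lemma is perturbed into an inexact oracle inequality, quoted from \cite{NN}. The dual convergence rates are then quoted from \cite{DGN,NN}. Lastly, the computed primal point is compared with the exact inner minimizer, and the latter with the solution. Yu and Neely \cite{YN} observed that the descent lemma can be avoided for the primal average of the dual gradient method, by comparing each inner solution directly with the primal optimum. Their argument is the closest to ours, but it does not treat the fast method or the last iterate certificate.

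\medskip\noindent\textit{Contribution.}
We compare an inexact inner solution directly with an \emph{arbitrary} primal point, at a multiplier that we are free to choose. This has the following consequences.

\noindent $(i)$ A one-line inequality (Lemma~\ref{lem:key}) replaces Danskin's theorem, the Lipschitz property of the dual gradient, the descent lemma and its perturbation. The same inequality recovers the primal solution. No convergence result for the outer iteration is quoted; for the fast method we write out Nesterov's estimate function argument \cite{Nes05}.

\noindent $(ii)$ We obtain the last iterate theorem with its problem dependent factor $\alpha$ replaced by $\min\{\alpha,2\}$. The theorems of \cite{NPN} on the primal average follow in a few more lines.

\noindent $(iii)$ We show that, for large $\alpha$, the statement in \cite{NPN} is false if it is read at exactly the printed iteration. The differences between the two statements are listed after Theorem~\ref{th:last}.

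\medskip\noindent\textit{Content.}
Section~\ref{sec:problem} contains the setting and the basic inequality. Section~\ref{sec:methods} describes the algorithms and proves the complexity estimates. Section~\ref{sec:example} gives the example and is not needed for the proofs.

\medskip\noindent\textit{Notation.}
The scalar product $\ip{\cdot}{\cdot}$ and the norm $\norm{\cdot}$ are Euclidean, and $\norm{\cdot}_F$ is the Frobenius norm. Vector inequalities and the positive part $[\cdot]_+$ are taken coordinatewise.

\section{Problem formulation}\label{sec:problem}

Let $U\subseteq\R^n$ be closed and convex, and let $f,g_1,\dots,g_p$ be differentiable convex functions whose domains contain $U$. With $g=(g_1,\dots,g_p)$, the problem is
\begin{equation}\label{eq:problem}
f^*=\min\{f(u):\ u\in U,\ g(u)\le 0\}.
\end{equation}
We work under the hypotheses of \cite{NPN}.

\begin{assumption}\label{ass}
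$(a)$ Some $\bar u\in\operatorname{relint}U$ has $g(\bar u)<0$.

\noindent $(b)$ There are constants $L_f\ge\sigma_f>0$ such that, for $u,w\in U$,
\[
\tfrac{\sigma_f}{2}\norm{u-w}^2\le f(u)-f(w)-\ip{\nabla f(w)}{u-w}\le\tfrac{L_f}{2}\norm{u-w}^2 .
\]
$(c)$ There is $c_g>0$ such that $\norm{\nabla g(u)}_F\le c_g$ on $U$.
\end{assumption}

\begin{definition}
A point $u\in U$ is $\epsilon$-optimal if $|f(u)-f^*|\le\epsilon$ and $\norm{[g(u)]_+}\le\epsilon$.
\end{definition}

For $u\in U$ and $x\ge0$, the Lagrangian, the dual function, the inner error and the dual gap are
\begin{align*}
\cL(u,x)&=f(u)+\ip{x}{g(u)}, & d(x)&=\min_{u\in U}\cL(u,x),\\
e(u,x)&=\cL(u,x)-d(x), & \Delta(x)&=f^*-d(x).
\end{align*}
Both $e$ and $\Delta$ are nonnegative, and $\Delta$ is convex. Let $u^*$ solve \eqref{eq:problem}. By the Slater condition there are multipliers with zero dual gap; let $x^*$ be the one of least norm. Put
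\[
R_d=\norm{x^*},\qquad \Ld=c_g^2/\sigma_f,\qquad S=\Ld R_d^2 .
\]
From $g(u^*)\le0$ and $f^*=d(x^*)\le\cL(u,x^*)$ we get
\begin{equation}\label{eq:duality}
e(u^*,x)\le\Delta(x),\qquad f^*-f(u)\le R_d\norm{[g(u)]_+}\qquad\forall x\ge0,\ u\in U.
\end{equation}
In particular $e(u^*,x^*)=0$. Assumption~\ref{ass}$(c)$ is used only through $\norm{g(u)-g(w)}\le c_g\norm{u-w}$.

The analysis rests on the following elementary fact: two points that nearly minimize the same Lagrangian are close to each other.

\begin{lemma}\label{lem:key}
For all $u,w\in U$, $x\ge0$ and $t\in(0,1)$,
\[
\frac{\sigma_f}{2}\norm{u-w}^2\le\frac{e(u,x)}{t}+\frac{e(w,x)}{1-t}.
\]
For $t=1/2$ this reads
\begin{equation}\label{eq:key}
\tfrac{\sigma_f}{4}\norm{u-w}^2\le e(u,x)+e(w,x).
\end{equation}
\end{lemma}

\begin{proof}
The function $e(\cdot,x)$ is nonnegative and $\sigma_f$-strongly convex on $U$, so
\[
0\le e((1-t)u+tw,x)\le(1-t)e(u,x)+te(w,x)-\tfrac{\sigma_f}{2}t(1-t)\norm{u-w}^2 .\qedhere
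\]
\end{proof}

\section{Inexact dual first order methods}\label{sec:methods}

Fix an inner accuracy $\delta\ge0$. For $y\ge0$, the symbol $\tilde u(y)$ stands for any $u\in U$ with $e(u,y)\le\delta$, and the corresponding dual step is
\[
y^+=\Big[y+\tfrac{1}{2\Ld}\,g(\tilde u(y))\Big]_+ .
\]
Of the normalizations made in \cite[(12)]{NPN} we keep only $y^0=0$ and $R_d\ge1$. The scheme studied there is the following.

\medskip\noindent\textbf{Algorithm IDFOM}\par\nopagebreak
\smallskip\hrule\smallskip
\noindent Start from $y^0=0$. For $k\ge0$:\\
1. $u^k=\tilde u(y^k)$;\\
2. $x^k=\big[y^k+\frac1{2\Ld}g(u^k)\big]_+$;\\
3. $y^{k+1}=(1-\theta_k)x^k+\theta_kz^k$, where $z^k=\big[\frac1{2\Ld}\sum_{j=0}^k\frac{j+1}{2}g(u^j)\big]_+$.
\smallskip\hrule\medskip

\noindent It has two variants, each with its own final dual point $\bar x^k$, chosen as in \cite{NPN}:
\begin{itemize}
\item \textbf{IDGM} (gradient method): $\theta_k=0$ and $\bar x^k=(\hat x^k)^+$, where $\hat x^k=\frac1{k+1}\sum_{j=0}^kx^j$. We set $q=1$.
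\item \textbf{IDFGM} (fast gradient method): $\theta_k=\frac2{k+3}$ and $\bar x^k=x^k$. We set $q=2$.
\end{itemize}
In both cases the \emph{primal last iterate} is $v^k=\tilde u(\bar x^k)$.

To count operations we use the model of \cite{NPN}. Minimizing $\frac12\norm{u-w}^2+\ip{x}{g(u)}$ over $u\in U$ counts as one projection. Each inner problem is solved by Nesterov's optimal method for composite functions \cite{Nes13}, started in $U$ within distance $R_p$ of the minimizer. For compact $U$, one can take $R_p$ to be its diameter. We take the version that stays in $U$ \cite[Algorithm~20]{DST}, with the known constants $L_f$ and $\sigma_f$. Each of its steps uses one projection and one evaluation of $\nabla f$, and after $m\ge1$ steps the error is at most $\frac12L_fR_p^2(1-\sqrt{\sigma_f/L_f})^{m-1}$. Hence one inner problem takes at most
\begin{equation}\label{eq:inner}
N_\delta=2+\sqrt{\frac{L_f}{\sigma_f}}\,\Big[\log\frac{L_fR_p^2}{2\delta}\Big]_+
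\end{equation}
steps. This is the only convergence result that we quote, and it serves only to convert outer iterations into projections.

We first analyze one dual step. The projection satisfies $\norm{x-s}^2\ge\norm{x-[s]_+}^2+\norm{[s]_+-s}^2$ for $x\ge0$. Therefore, for any function of the form $\psi(x)=\mathrm{const}-\Ld\norm{x-s}^2$,
\begin{equation}\label{eq:quad}
\psi(x)+\Ld\norm{x-[s]_+}^2\le\psi([s]_+)\qquad\forall x\ge0 .
\end{equation}
Progress is measured by the convex functions
\[
D(x)=\Ld\norm{x-x^*}^2,\qquad V(x)=D(x)-\ip{x}{g(u^*)} .
\]
Note that $V(x)\ge D(x)\ge0$ for $x\ge0$, and that $V(0)=S$.

\begin{lemma}\label{lem:step}
Let $y\ge0$ and $u=\tilde u(y)$, and let $y^+$ be the corresponding dual step. Then
\begin{align}
\cL(u,x)-\Ld\norm{x-y}^2+\Ld\norm{x-y^+}^2&\le d(y^+)+2\delta\qquad\forall x\ge0,\label{eq:a}\\
\Delta(y)+V(y^+)&\le V(y)+\delta,\label{eq:b}\\
\Delta(y^+)&\le\Delta(y)+\delta/3.\label{eq:c}
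\end{align}
\end{lemma}

\begin{proof}
Put $h=y^+-y$, and let $x\ge0$ and $w\in U$. Apply \eqref{eq:quad} to $\cL(u,\cdot)-\Ld\norm{\cdot-y}^2$, and then use $c_g\norm h\norm{u-w}\le\Ld\norm h^2+\frac{\sigma_f}4\norm{u-w}^2$. This gives
\begin{equation}\label{eq:master}
\begin{aligned}
\cL(u,x)-\Ld\norm{x-y}^2+\Ld\norm{x-y^+}^2
&\le\cL(u,y)+\ip{h}{g(u)}-\Ld\norm h^2\\
&\le d(y)+\delta+\ip{h}{g(w)}+\tfrac{\sigma_f}{4}\norm{u-w}^2 .
\end{aligned}
\end{equation}
By \eqref{eq:key} at the multiplier $y$, the last term is at most $\delta+\cL(w,y)-d(y)$. So the right side is at most $\cL(w,y^+)+2\delta$, and minimizing over $w$ gives \eqref{eq:a}.

Next take $x=x^*$ and $w=u^*$. By \eqref{eq:key} at the multiplier $x^*$, the last term is at most $\cL(u,x^*)-f^*$. Thus $D(y^+)-D(y)\le\delta-\Delta(y)+\ip{h}{g(u^*)}$, which is \eqref{eq:b}.

Finally, the first line of \eqref{eq:master} at $x=y$ says that $\ip{h}{g(u)}\ge2\Ld\norm h^2$. By Lemma~\ref{lem:key} with $t=3/4$, for every $w\in U$,
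\[
-\ip{h}{g(w)}\le c_g\norm h\norm{u-w}-2\Ld\norm h^2\le\tfrac{\sigma_f}{8}\norm{u-w}^2\le\delta/3+e(w,y).
\]
This means $d(y)\le\cL(w,y^+)+\delta/3$, and minimizing over $w$ gives \eqref{eq:c}.
\end{proof}

Summing these inequalities bounds both the dual gap and the size of the final multiplier.

\begin{theorem}\label{th:dual}
Under Assumption~\ref{ass}, for every $k\ge0$:
\begin{align*}
\textbf{IDGM:}&&\Delta(\bar x^k)&\le\frac{S}{k+1}+\frac43\delta, & D(\bar x^k)&\le S+\frac{k+4}{2}\,\delta;\\
\textbf{IDFGM:}&&\Delta(\bar x^k)&\le\frac{4S}{(k+1)^2}+\frac23(k+3)\delta, & D(\bar x^k)&\le S+\frac{(k+2)^3}{6}\,\delta .
\end{align*}
\end{theorem}

\begin{proof}
For \textbf{IDGM} we have $y^{j+1}=x^j=(y^j)^+$, so \eqref{eq:b} telescopes:
\[
\sum_{j=0}^{k}\Delta(y^j)+V(x^k)\le S+(k+1)\delta\qquad\forall k\ge0 .
\]
Moreover $\Delta\le V$ on $\R^p_+$, by \eqref{eq:b} with $\delta=0$. Hence $\sum_{j=0}^k\Delta(x^j)\le S+(k+1)\delta$, and $V(x^j)\le S+(j+1)\delta$ for all $j$. By convexity, $\Delta(\hat x^k)\le\frac S{k+1}+\delta$ and $V(\hat x^k)\le S+\frac{k+2}2\delta$. Now apply \eqref{eq:c} and \eqref{eq:b} at $y=\hat x^k$.

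For \textbf{IDFGM} we use the estimate functions of \cite{Nes05}, with the errors accumulated as in \cite{DGN}. Let
\[
a_k=\frac{k+1}2,\qquad A_k=\sum_{j=0}^ka_j=\frac{(k+1)(k+2)}4,\qquad
\psi_k(x)=\sum_{j=0}^ka_j\cL(u^j,x)-\Ld\norm x^2 .
\]
For $k=-1$ the sums are empty, and we set $x^{-1}=z^{-1}=0$. Then \eqref{eq:quad} applies to $\psi_k$ with $[s]_+=z^k$, and $y^k=(A_{k-1}x^{k-1}+a_kz^{k-1})/A_k$. Put $\xi=(A_{k-1}x^{k-1}+a_kz^k)/A_k\ge0$. Since $a_k^2\le A_k$, we have $A_k\norm{\xi-y^k}^2\le\norm{z^k-z^{k-1}}^2$. Using first \eqref{eq:quad} and $d\le\cL(u^k,\cdot)$, then the fact that $\cL(u^k,\cdot)$ is affine, and then \eqref{eq:a}, we get
\begin{align*}
\psi_k(z^k)-\psi_{k-1}(z^{k-1})+A_{k-1}d(x^{k-1})
&\le a_k\cL(u^k,z^k)-\Ld\norm{z^k-z^{k-1}}^2+A_{k-1}\cL(u^k,x^{k-1})\\
&\le A_k\big(\cL(u^k,\xi)-\Ld\norm{\xi-y^k}^2\big)\le A_k\big(d(x^k)+2\delta\big).
\end{align*}
We sum these inequalities, use $\sum_{j=0}^kA_j=\frac{k+3}3A_k$, and apply \eqref{eq:quad} again:
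\begin{equation}\label{eq:fast}
\psi_k(x)+\Ld\norm{x-z^k}^2\le A_k\big(d(x^k)+\tfrac23(k+3)\delta\big)\qquad\forall x\ge0 .
\end{equation}
Since $\psi_k(x^*)\ge A_kf^*-S$, the choice $x=x^*$ yields
\[
A_k\Delta(x^k)+D(z^k)\le S+\tfrac23(k+3)A_k\delta\le B_k:=S+\tfrac16(k+2)^3\delta .
\]
The first inequality gives the bound on $\Delta(x^k)$. The bound $D(x^k)\le B_k$ follows by induction. For $k=0$ it holds by \eqref{eq:b}. For $k\ge1$, the point $y^k$ lies between $x^{k-1}$ and $z^{k-1}$, so \eqref{eq:a} at $x=x^*$ gives $D(x^k)\le D(y^k)+2\delta\le B_{k-1}+2\delta\le B_k$.
\end{proof}

\subsection{Complexity of IDFOM in the primal last iterate}

Let $\bar L_f=\sup_{u\in U}\norm{\nabla f(u)}$. In \cite{NPN} the set $U$ is compact, so this number is finite; here it may be $+\infty$. Given $\epsilon>0$, put
\[
\alpha=\max\Big\{1,\Big(\frac{\bar L_f}{c_gR_d}\Big)^{2/q}\Big\},\qquad
\gamma=\min\{\alpha,2\},\qquad T=\frac{6\Ld R_d^2}{\epsilon}.
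\]
We can now state the main result.

\begin{theorem}\label{th:last}
Let Assumption~\ref{ass} hold and let $\epsilon>0$. If $\alpha>2$, suppose that $\epsilon\le\Ld R_d^2$. Run \textbf{IDFOM} with
\begin{equation}\label{eq:delta}
\delta\le\frac{\Ld R_d^2}{2\gamma^{q-1}}\Big(\frac{\epsilon}{6\Ld R_d^2}\Big)^{4-2/q}.
\end{equation}
\begin{enumerate}
\item[$(i)$] The last iterate $v^k$ is $\epsilon$-optimal for $k=\lfloor\gamma T^{2/q}\rfloor$.
\item[$(ii)$] If equality holds in \eqref{eq:delta} and the inner problems are solved by Nesterov's optimal method, then this iterate is computed with at most
\[
\big(\gamma T^{2/q}+3\big)\left(2+\sqrt{\frac{L_f}{\sigma_f}}\left[\Big(4-\frac2q\Big)\log T+\log\frac{L_fR_p^2\gamma^{q-1}}{\Ld R_d^2}\right]_+\right)
\]
projections and evaluations of $\nabla f$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(i)$ Write $x=\bar x^k$, $v=v^k$ and $r=c_g\norm{v-u^*}$, so that $\norm{g(v)-g(u^*)}\le r$. Inequality \eqref{eq:key} for the pair $v,u^*$, together with \eqref{eq:duality}, gives
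\begin{equation}\label{eq:r}
r^2\le4\Ld\big(\Delta(x)+\delta\big).
\end{equation}
The three primal errors are controlled by $r$:
\begin{equation}\label{eq:errors}
\norm{[g(v)]_+}\le r,\qquad f^*-f(v)\le R_dr,\qquad
f(v)-f^*\le\min\Big\{\frac{\bar L_f}{c_g}\,r,\ \norm xr+\delta\Big\}.
\end{equation}
The first bound holds because $g(u^*)\le0$, and the second follows from \eqref{eq:duality}. The third uses the definition of $\bar L_f$ and the inequality $\cL(v,x)\le\cL(u^*,x)+\delta$. (For exact inner solutions, bounds of the types \eqref{eq:r} and \eqref{eq:errors} appear in \cite{BNOT,LJ,NP}.)

It remains to insert the parameters. Let $N=\gamma T^{2/q}$, so that $k\le N<k+1$. Condition \eqref{eq:delta} reads $\delta\le S/(2T^2)$ for $q=1$, and $\delta\le S/(2NT^2)$ for $q=2$. By Theorem~\ref{th:dual} and \eqref{eq:r},
\begin{equation}\label{eq:C}
\Delta(x)+\delta\le\frac{CS}{T^2},\qquad R_dr\le\frac{\sqrt C}{3}\,\epsilon,\qquad\text{where }\
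C=\begin{cases}\frac1\gamma+\frac76,&q=1,\\[3pt] \frac4{\gamma^2}+\frac13+\frac3{2N},&q=2.\end{cases}
\end{equation}

\emph{Case $\alpha\le2$.} Here $\gamma=\alpha$. All errors in \eqref{eq:errors} are at most $\alpha^{q/2}R_dr$, so it suffices to have $\alpha^qC\le9$. For $q=1$ we have $\alpha C\le\frac{10}3$. For $q=2$ we have $\alpha^2C\le\frac{16}3+\frac6N<9$ whenever $N\ge2$.

If $q=2$ and $N<2$, then $\epsilon>3\alpha S$ and the claim holds for any $v\in U$. Indeed, strong convexity gives $|f(v)-f^*|+\frac{\sigma_f}2\norm{v-u^*}^2\le\bar L_f\norm{v-u^*}$. Hence $r\le2c_g\bar L_f/\sigma_f\le2\alpha S$ and $|f(v)-f^*|\le\bar L_f^2/(2\sigma_f)\le\alpha S$.

\emph{Case $\alpha>2$.} Here $\gamma=2$ and $T\ge6$, so $C\le\frac53<1.3^2$ and $\delta\le\epsilon/72$. By Theorem~\ref{th:dual}, $D(x)/S$ is at most $\frac32+\frac1{T^2}$ for $q=1$, and at most $1+\frac13(1+\frac1T)^3$ for $q=2$. Both numbers are below $(5/4)^2$, so $\norm x\le\frac94R_d$. Therefore all errors in \eqref{eq:errors} are at most
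\[
\tfrac94R_dr+\delta\le\big(\tfrac94\cdot\tfrac{1.3}{3}+\tfrac1{72}\big)\epsilon<\epsilon .
\]

$(ii)$ At most $k+3$ inner problems are solved: at $y^0,\dots,y^k$, at $\bar x^k$ and, for \textbf{IDGM}, at $\hat x^k$. Multiply this number by \eqref{eq:inner}.
\end{proof}

The total cost is thus $\mathcal O(\epsilon^{-2}\log\frac1\epsilon)$ for \textbf{IDGM}, with $\delta$ of order $\epsilon^2$, and $\mathcal O(\epsilon^{-1}\log\frac1\epsilon)$ for \textbf{IDFGM}, with $\delta$ of order $\epsilon^3$. Theorem~\ref{th:last} compares with \cite[Theorem~2]{NPN} as follows.
\begin{itemize}
\item That theorem has $\alpha$ in place of $\gamma$ in \eqref{eq:delta} and in $(i)$. For $\alpha\le2$ the two assertions $(i)$ are identical. For $\alpha>2$, every $\delta$ allowed there is allowed here, and we stop no later. One cannot in general continue up to the index $\lfloor\alpha T^{2/q}\rfloor$; see Section~\ref{sec:example}.
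\item No upper bound on $\epsilon$ is stated in \cite{NPN}, but Section~\ref{sec:example} shows that one is needed for large $\alpha$. Under the normalization $\Ld,R_d\ge1$ of \cite{NPN}, ours admits every $\epsilon\le1$.
\item The total count in \cite{NPN} is derived as the product of the outer and inner counts, but the printed formula omits the factor $\alpha$ of the outer count. Part $(ii)$ is that product with $\gamma\le2$ in place of $\alpha$. The additive constants account for rounding and for the extra inner problems.
\end{itemize}

\subsection{Complexity of IDFOM in the primal average iterate}

The same inequalities give the outer complexities of \cite[Theorems~3 and~4]{NPN}, which go back to \cite{NN}. Let $a_j=1$ for \textbf{IDGM} and $a_j=\frac{j+1}2$ for \textbf{IDFGM}. Put $A_k=\sum_{j=0}^ka_j$ and $\hat u^k=A_k^{-1}\sum_{j=0}^ka_ju^j$.

\begin{theorem}\label{th:av}
Under Assumption~\ref{ass}, the point $\hat u^k$ is $\epsilon$-optimal in each of the following cases:
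\begin{enumerate}
\item[$(i)$] for \textbf{IDGM}, if $\delta\le\epsilon/3$ and $k=\lfloor8S/\epsilon\rfloor$;
\item[$(ii)$] for \textbf{IDFGM}, if $\epsilon\le4S$, $\delta\le\epsilon^{3/2}/(8\sqrt S)$ and $k=\lfloor\sqrt{32S/\epsilon}\rfloor$.
\end{enumerate}
\end{theorem}

\begin{proof}
For \textbf{IDGM}, sum \eqref{eq:a} over the iterations and set $\eta=2\delta$. For \textbf{IDFGM}, use \eqref{eq:fast} and set $\eta=\frac23(k+3)\delta$. Since $d\le f^*$ and $\cL(\cdot,x)$ is convex, we get in both cases
\[
\cL(\hat u^k,x)-\frac{\Ld}{A_k}\norm x^2\le f^*+\eta\qquad\forall x\ge0 .
\]
The parameters ensure $A_k\ge8S/\epsilon$ and $\eta\le\epsilon$; in case $(ii)$ we have $\eta\le(\frac{\sqrt2}3+\frac12)\epsilon$. Let $\nu=R_d\norm{[g(\hat u^k)]_+}$. Taking $x=\frac{A_k}{2\Ld}[g(\hat u^k)]_+$ and using \eqref{eq:duality}, we obtain
\[
-\nu\le f(\hat u^k)-f^*\le\epsilon-2\nu^2/\epsilon .
\]
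Thus $(2\nu+\epsilon)(\nu-\epsilon)\le0$, so $\nu\le\epsilon$. As $R_d\ge1$, the point $\hat u^k$ is $\epsilon$-optimal.
\end{proof}

The total cost is at most $(k+1)N_\delta$. For the largest admissible $\delta$, this is $\mathcal O(\epsilon^{-1}\log\frac1\epsilon)$ for \textbf{IDGM} and $\mathcal O(\epsilon^{-1/2}\log\frac1\epsilon)$ for \textbf{IDFGM}.

\section{An example on the stopping index}\label{sec:example}

In this section we show that \textbf{IDGM}, run with the inner accuracy of \cite[Theorem~2]{NPN}, need not be $\epsilon$-optimal at the index $\lfloor\alpha T^2\rfloor$. The bound on $f(v^k)-f^*$ in that paper contains the term $\bar L_f\sqrt{2\delta/\sigma_f}$, which can be as large as $\sqrt\alpha\,\epsilon/6$. An error of this kind does occur, because inner errors can make the multiplier drift along the dual optimal set. For $B\ge1$, consider
\[
U=[0,B]\times[-1,1]\times[0,2],\qquad f(u)=12u_1+\tfrac12\norm u^2,\qquad g(u)=\big(\tfrac12u_2^2-u_1,\ 1-u_3\big).
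\]
Here $\sigma_f=L_f=1$, $c_g=\sqrt3$, $\Ld=3$ and $f^*=\frac12$. The dual optimal set is $[0,12]\times\{1\}$, so $R_d=1$. All assumptions and normalizations of \cite{NPN} hold. Take $\epsilon=1$, for which $\delta=1/216$ is admissible.

For $y\in[0,12]\times[0,1]$ the exact inner minimizer is $(0,0,y_2)$. Let the inner solver return instead $(0,u_2,y_2)$, with $\frac12u_2^2=\delta(12-y_1)/156$. Its error is $\frac12(1+y_1)u_2^2\le\delta$, and the dual step becomes
\[
y_1^+=y_1+\frac{\delta}{936}(12-y_1),\qquad y_2^+=y_2+\frac16(1-y_2).
\]
So $x^k$, $\hat x^k$ and $\bar x^k$ stay in this rectangle, do not depend on $B$, and tend to $(12,1)$. Let $v^k=(\frac1{11},0,\bar x^k_2)$. Then
\[
e(v^k,\bar x^k)=\frac{12-\bar x_1^k}{11}+\frac1{242}\ \to\ \frac1{242}<\delta,
\qquad f(v^k)-f^*\ \to\ \frac{12}{11}+\frac1{242}>\epsilon .
\]
Hence there is $k_0$, independent of $B$, such that for all $k\ge k_0$ the point $v^k$ is an admissible last iterate and is not $\epsilon$-optimal. Since $\alpha\ge B^2/3$, the index $\lfloor\alpha T^2\rfloor$ exceeds $k_0$ for large $B$.

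To stop at exactly $\lfloor\alpha T^{2/q}\rfloor$ with either method, for finite $\alpha$ and $\epsilon\le S$, it suffices to replace $\gamma^{q-1}$ by $\alpha^{2q-1}$ in \eqref{eq:delta}. Indeed, the computation \eqref{eq:C}, made with $\gamma=1$ and accuracy $\epsilon/\alpha^{q/2}$, has $C<9$. It gives $\alpha^{q/2}R_dr\le\epsilon$, which is enough by \eqref{eq:errors}.

Finally, some upper bound on $\epsilon$ is needed when $\alpha$ is large. Take $f(u)=\frac12\norm u^2$, $g(u)=1-u_1$, $U=[-20,20]^2$ and $\epsilon=100$. Then $S=1$, and \eqref{eq:delta} admits $\delta=128$ for \textbf{IDGM}. The inner solver may therefore always return a point with $u_2=16$, and no such point is $\epsilon$-optimal.

\begin{thebibliography}{99}

\bibitem{BNOT} A. Beck, A. Nedi\'c, A. Ozdaglar and M. Teboulle, An $O(1/k)$ gradient method for network resource allocation problems, \emph{IEEE Trans. Control Netw. Syst.} 1 (2014), 64--73.

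\bibitem{DST} A. d'Aspremont, D. Scieur and A. Taylor, Acceleration methods, \emph{Found. Trends Optim.} 5 (2021); arXiv:2101.09545.

\bibitem{DGN} O. Devolder, F. Glineur and Yu. Nesterov, First-order methods of smooth convex optimization with inexact oracle, \emph{Math. Program.} 146 (2014), 37--75.

\bibitem{LJ} J. Lu and M. Johansson, Convergence analysis of approximate primal solutions in dual first-order methods, arXiv:1502.06368 (2015).

\bibitem{NN} I. Necoara and V. Nedelcu, Rate analysis of inexact dual first order methods: application to distributed MPC for network systems, arXiv:1302.3129 (2013).

\bibitem{NP} I. Necoara and A. Patrascu, Iteration complexity analysis of dual first order methods for conic convex programming, arXiv:1409.1462 (2014).

\bibitem{NPN} I. Necoara, A. Patrascu and A. Nedi\'c, Complexity certifications of first order inexact Lagrangian methods for general convex programming, arXiv:1506.05328 (2015).

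\bibitem{Nes05} Yu. Nesterov, Smooth minimization of non-smooth functions, \emph{Math. Program.} 103 (2005), 127--152.

\bibitem{Nes13} Yu. Nesterov, Gradient methods for minimizing composite functions, \emph{Math. Program.} 140 (2013), 125--161.

\bibitem{YN} H. Yu and M. J. Neely, On the convergence time of dual subgradient methods for strongly convex programs, arXiv:1503.06235 (2015).

\end{thebibliography}

\end{document}
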